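# Critical Envelope Exponents for Residual-Controlled Douglas–Rachford Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual-controlled Douglas–Rachford splitting (RCDRS) lets a learned controller vary the relaxation and the objective drive of a conic solver layer inside an envelope of width about $k^{-p}$. Its known guarantee needs $p>1$ and a bounded trajectory. We drop the boundedness assumption and determine, for every $0\le p<1/2$, the exact exponents in the depth $N$ of the worst-case terminal residual and objective error. The worst case is over all schedules in the envelope and all conic programs, of any dimension, with a normalized primal–dual solution. Both exponents are piecewise linear in $p$, with infinitely many pieces. The worst-case residual tends to zero for $p>2/11$ and to infinity for $p<2/11$. For the objective error the threshold is $3/10$. Under a constant envelope the two errors grow as $N^{1/4+o(1)}$ and $N^{1/2+o(1)}$, although the mean-square residual stays bounded. The lower bounds are attained from the zero initialization by depth-dependent linear programs with $O(\log N)$ variables.

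## 1 Introduction

An unrolled solver layer runs for a prescribed number of steps and returns its last iterate. When a network selects the solver parameters, the layer is usually protected by a safeguard that restricts the network's outputs. A guarantee based on the safeguard alone must hold for every parameter sequence that it permits.

Liu and Hu (2026a) introduced such a layer, RCDRS, for conic linear programs (CLPs). Their safeguard keeps the relaxation $\alpha_k$ and the objective drive $\beta_k$ within $O(k^{-p})$ of a base action. For $p>1$ and a bounded trajectory, they prove that the terminal residual is $O(N^{-1/2}+N^{1-p})$. They give no rollout guarantee for the variant RCDRS-NoEnv, whose actions range over a fixed box. The theory of inexact fixed-point iterations gives a vanishing residual for $p>1/2$, again assuming boundedness (Bravo, Cominetti and Pavez-Signé 2019).

We ask how much further the envelope can be widened. For $p<1/2$ the controller can drive the state polynomially far from the solution. This stored energy can then be released through a cascade of ever shorter time windows that all end at the terminal step. The best number of windows depends on $p$, which is why the answer has infinitely many regimes.

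Our contributions concern normalized CLPs (Section 3) and $0\le p<1/2$.

- We prove dimension-free upper bounds on the terminal residual and objective error, with no assumption on the trajectory.
- We construct linear programs and admissible schedules that match these bounds up to a factor $N^{o(1)}$, for every base action.
- We deduce the critical exponents $2/11$ and $3/10$. Below each threshold, a single program in $\ell^2$ has unbounded error along a schedule that converges to the base action.

## 2 Related Work

### 2.1 Safeguarded solver control

Convergence of splitting methods with varying parameters is usually obtained from summability. Examples are the stepsize conditions of Lorenz and Tran-Dinh (2019) and Atenas et al. (2025), and the learned perturbations of Martin and Belgioioso (2026). The first two rescale the state when the stepsize changes, which RCDRS does not do. Our envelopes are not even square-summable.

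### 2.2 Last iterates of perturbed methods

Liang, Fadili and Peyré (2016) bound the residual of averaged iterations with rapidly decaying errors. The closest deterministic result we know is Corollary 3.5 of Bravo, Cominetti and Pavez-Signé (2019). For bounded trajectories and errors $O(k^{-p})$ with $1/2\le p<1$, it gives a residual $O(N^{1/2-p})$. Liu and Hu (2026b) give sharp objective bounds with additive errors when one of the two functions is smooth. For martingale noise of bounded variance, Tamizholi, Chandak and Singh (2026) bound the last iterate within logarithmic factors of the averaged bound. In our setting the gap is polynomial.

Several of our tools are borrowed.

- Absorbing a cross term, so that only squared errors accumulate, follows Han and He (2001).
- Comparison with a restarted unperturbed trajectory is used by Cortild, Cartis and Peypouquet (2026) and by Tamizholi et al. Passing through shrinking suffixes is the device of Shamir and Zhang (2013).
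- Slow rotations are the standard hard instances for splitting (Davis and Yin 2016; Chen et al. 2026).
- The lifting in Lemma 4.1 adapts that of O'Connor and Vandenberghe (2020).
- Our resonant inputs are matched filters, as in signal processing.

To our knowledge, the bootstrap in Theorem 5.1, the cascade construction and the resulting exponents are new.

## 3 Preliminaries and Problem Statement

### 3.1 CLPs and the controlled layer

Consider
$$\min_x\ c^\top x\quad\text{s.t.}\quad x\in\mathcal A\cap\mathcal K,\qquad \mathcal A=\{x:Ax=b\},$$
where $\mathcal K$ is a closed convex cone. We call the CLP *normalized* if $AA^\top=I$, $\|c\|=1$, and there are $x^\star\in\mathcal A\cap\mathcal K$ and $s^\star\in\mathcal K^*$ with
$$c-s^\star\in\operatorname{range}A^\top,\qquad \langle x^\star,s^\star\rangle=0,\qquad \|x^\star\|,\|s^\star\|\le1 .$$

Let $\bar c=c/(\|c\|+\varepsilon_c)$, $z^k=\operatorname{Proj}_{\mathcal K}v^k$ and $u^k=v^k-z^k$. The RCDRS rollout starts at $v^0=0$ and follows
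$$v^{k+1}=T_{\alpha_k,\beta_k}v^k:=v^k+\alpha_k\big(\operatorname{Proj}_{\mathcal A}(z^k-u^k-\beta_k\bar c)-z^k\big).\tag{1}$$
Its output is $z^N$.

Fix positive constants $\varepsilon_c,\bar\alpha,\bar\beta,\delta_0,k_0,s_\alpha$ with $\bar\alpha\pm s_\alpha\delta_0\in(0,2)$, and put $T_\infty=T_{\bar\alpha,\bar\beta}$. A schedule is *$p$-admissible* if
$$|\alpha_k-\bar\alpha|\le s_\alpha\delta_k,\qquad|\log(\beta_k/\bar\beta)|\le\delta_k,\qquad\delta_k=\frac{\delta_0}{1+(k/k_0)^p}.$$
For $p=0$ this is a fixed box. Our proofs for $p=0$ apply to any compact box in $(0,2)\times(0,\infty)$ with the base action in its interior, so they cover RCDRS-NoEnv.

### 3.2 Problem statement

We study
$$\mathcal R_N(p)=\sup\|v^N-T_\infty v^N\|,\qquad\mathcal O_N(p)=\sup|c^\top(z^N-x^\star)|,$$
with suprema over all normalized CLPs and all $p$-admissible schedules.

For $0\le p<1/2$, put $\delta=N^{-p}$, $R=N^{1/2-p}$ and
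$$U_i=(1-2p)(1-2^{-i}),\qquad V_i=\tfrac12-p(1-2^{-i}),\qquad a_i=N^{U_i},\qquad b_i=N^{V_i}.$$
Then $a_0=1$, $b_0=\sqrt N$, and
$$a_{i+1}=R\sqrt{a_i},\qquad b_{i+1}^2=Rb_i,\qquad b_i^2=a_iN^{2^{-i}},\qquad b_i/R=N^{p2^{-i}}.\tag{2}$$
The sequence $a_i$ increases to $R^2$, and $b_i$ is nonincreasing with limit $R$.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. We write $X\lessapprox Y$ for $X\le C(\log N)^CY$, and $\tilde O(Y)$ for a term of modulus $\lessapprox Y$. Constants may depend on the fixed parameters, on $p$ and on the level $\ell$ below, but not on $N$, the instance or the schedule. Throughout, $N$ is large.

## 4 Methodology

This section builds the hard instances. Here $0<p<1/2$ and $\alpha_k\equiv\alpha:=\bar\alpha$.

### 4.1 Reduced recursion

Given a symmetric matrix $W$, a vector $h$ and a closed convex cone $\mathcal C$, start from $\xi^0=q^0=0$ and $\hat\beta_0=0$, and iterate
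$$\begin{aligned}F^k&=-Wq^k-\hat\beta_kh,&x^k&=\operatorname{Proj}_{\mathcal C}(\xi^k+F^k),\\ \xi^{k+1}&=\xi^k+\alpha(x^k-\xi^k),&q^{k+1}&=q^k+\alpha(2x^k-\xi^k),\end{aligned}\tag{3}$$
with $\hat\beta_{k+1}=\hat\beta_k+\alpha(\beta_k-\hat\beta_k)$. We may prescribe $\hat\beta_k$ for $k\ge1$ and solve for $\beta_k$. Note that
$$q^k-\xi^k=\alpha\sum_{m<k}x^m.\tag{4}$$
One may read $q$ as a position, $x$ as a velocity, $W$ as a stiffness and $F$ as a force.

**Lemma 4.1 (Realization).** *Let $0\prec W\preceq I/2$ and $0\ne h=h'+h''$, where $h''\in\mathcal C^*$ and $\|h''\|+\|W^{-1/2}h'\|\lesssim1$. There is a normalized CLP with $\mathcal K=\mathcal C\times\{0\}$, $b=0$, $x^\star=0$ and $c\in\mathcal K^*$, in twice the dimension of $\mathcal C$'s ambient space, such that*
$$\|Az^k\|\gtrsim\|W^{1/2}x^k\|,\qquad c^\top z^k\gtrsim\langle h'',x^k\rangle .$$
*If $\beta_k\equiv\bar\beta$, then $\|\xi^k\|+\|W^{1/2}q^k\|\lesssim1$.*

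### 4.2 Loading phase

Set
$$\Lambda=2^{\lceil\sqrt{\log N}\rceil},\qquad\epsilon=\delta/\Lambda^2,\qquad L=\lfloor N/\Lambda^2\rfloor .$$
Thus $\Lambda=N^{o(1)}$, and $\Lambda$ exceeds every fixed power of $\log N$.

The *loader* has coordinates $(\mathsf r,\mathsf y)$, cone $|x_{\mathsf y}|\le x_{\mathsf r}$, matrix $\operatorname{diag}(\Lambda/L,1/4)$ and cost $(0,1)$. It acts as a ratchet that converts small oscillations of the drive into a large displacement.

**Lemma 4.2 (Loading).** *There are $k_2\in[L,3L]$ and values*
$$\hat\beta_k=\bar\beta\big(1-(1-\alpha)^k\big)\quad(k<L),\qquad\hat\beta_k=\bar\beta+O(\Lambda\epsilon)\quad(L\le k<k_2)$$
*for which the isolated loader satisfies the following, with $Q:=q_{\mathsf r}^{k_2}-\xi_{\mathsf r}^{k_2}$.*

1. *$Q\asymp\epsilon L$, $\ \xi_{\mathsf r}^{k_2}=\epsilon$, and $|\xi_{\mathsf y}^{k_2}|+|q_{\mathsf y}^{k_2}/4+\bar\beta|\lesssim\epsilon$.*
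2. *$\tau_k:=\bar\beta q^k_{\mathsf r}/Q-\hat\beta_k\le C\Lambda\epsilon$ for $k<k_2$.*

### 4.3 Cascade instance

Fix $\ell\ge1$ with $a_{\ell-1}\le b_\ell$. There are two variants, (R) for the residual and (O) for the objective.

**Time scales.** Let $M_0\in(N/16,N/8]$ be a power of two. For $1\le i\le\ell$, let $M_i$ be the least power of two at least $\max(\sqrt{M_{i-1}},b_i)$. Let $M_{\ell+1}$ be the least power of two at least $\sqrt{M_\ell}$ in (R), and at least $\max(\sqrt{M_\ell},R)$ in (O). Put $H_i=\Lambda M_{i+1}$.

**Banks.** For $0\le i\le\ell$, *bank* $i$ has one coordinate $x_{i\omega}$ for each frequency in
$$\Omega_i=\big\{2\pi(1/H_i+m/M_i):\ m\in\{0,1,2,4,\dots,M_i/H_i\}\big\},\qquad J_i=|\Omega_i|\lesssim\log N.$$
Let $\nu(\theta)=-\theta^2+\mathrm i\theta\sqrt{1-\theta^2}$. Since $\arg(1+\alpha\nu(\theta))=\alpha\theta+O(\theta^2)$, there is $\theta_\omega\asymp1/H_i$ with $\arg(1+\alpha\nu_\omega)=\omega$, where $\nu_\omega=\nu(\theta_\omega)$.

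**Gates.** *Gate* $i$ is a single coordinate $x_i$. There are gates $1,\dots,\ell$, and in (O) also a gate $\ell+1$. Define
$$f_i=\frac{b_i}{\Lambda^{10}M_i},\qquad X_i=\epsilon f_iM_i,\qquad g_i=\frac{R}{\Lambda^6M_i},\qquad\mu_i=\frac1{\Lambda H_{i-1}},$$
$$\Psi_i=\frac{\alpha\mu_iX_{i-1}}\Lambda,\qquad\Gamma_i=\big(J_{i-1}-\tfrac18\big)\Psi_i .$$

**Data.** The cone $\mathcal C$ is given by
$$|x_{\mathsf y}|\le x_{\mathsf r},\qquad f_i\Big|\sum_{\omega\in\Omega_i}x_{i\omega}\Big|\le g_ix_i\quad(1\le i\le\ell),$$
together with $x_{\ell+1}\ge0$ in (O). Bank $0$ is unconstrained.

The cost $h$ equals $(0,1)$ on the loader, $f_i$ on each coordinate of bank $i$, and $g_i+\Gamma_i/\bar\beta$ on gate $i$.

The diagonal of $W$ is $(\Lambda/L,1/4)$ on the loader, $\theta_\omega^2$ on the banks and $\mu_i^2$ on the gates. Up to symmetry, its other nonzero entries are, for $i\ge1$,
$$W_{i,(i-1,\omega)}=-\frac{\mu_i\operatorname{Im}\nu_\omega}{\Lambda},\qquad W_{\mathsf r,i}=-\frac{\bar\beta g_i}Q,\qquad W_{\mathsf r,(i,\omega)}=-\frac{\bar\beta f_i}Q .$$

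### 4.4 Schedule

Write $t=N-k$ for the remaining time, and let
$$S_i(t)=\sum_{\omega\in\Omega_i}\sin\omega t,\qquad\Phi_i(t)=\sum_{\omega\in\Omega_i}\cos\omega t.$$
The $i$-th *pump* is $\psi_i(k)=\epsilon S_i(t)$ for $H_i<t\le H_i+2M_i$, and zero otherwise. In (R), the last pump uses $\Phi_\ell$ in place of $S_\ell$. We follow Lemma 4.2 for $k<k_2$ and then set
$$\hat\beta_k=\bar\beta+\bar\beta(1-\alpha)^{k-k_2}\frac\epsilon Q-\sum_{i=0}^\ell\psi_i(k)\qquad(k_2\le k\le N).\tag{5}$$

The mechanism is as follows. The loaded ratchet cancels most of the cost that holds the gates closed. Pump $i$ excites bank $i$ at resonance. The phases of that bank align only near the terminal time, and their alignment opens gate $i+1$. The open gate makes room in the cone for the faster bank $i+1$, which is pumped in turn.

## 5 Theoretical Analysis

All proofs are in the appendix.

### 5.1 Upper bounds

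**Theorem 5.1 (Terminal bounds without boundedness).** *Let $0\le p<1/2$ and $\ell\ge0$. For every normalized CLP and every $p$-admissible schedule,*
$$\frac1N\sum_{k<N}\|v^k-T_\infty v^k\|^2\lesssim\delta^2,$$
$$\|v^N-T_\infty v^N\|\lessapprox\delta\max(a_\ell,b_{\ell+1})^{1/2},\qquad|c^\top(z^N-x^\star)|\lessapprox\delta\max(a_{\ell+1},b_{\ell+1}).$$

### 5.2 Lower bounds

**Theorem 5.2 (Cascade).** *Let $0<p<1/2$ and $\ell\ge1$ with $a_{\ell-1}\le b_\ell$. The construction of Section 4 gives normalized linear programs with $O(\log N)$ variables and $p$-admissible schedules such that*
$$\text{(R)}\quad\|Az^N-b\|\gtrsim\Lambda^{-13}\delta\min(a_\ell,b_\ell)^{1/2},\qquad\text{(O)}\quad c^\top(z^N-x^\star)\gtrsim\Lambda^{-21}\delta\min(a_{\ell+1},b_\ell).$$
*The schedules satisfy $\alpha_k\equiv\bar\alpha$, $\ |\beta_k-\bar\beta|\lesssim\delta/\Lambda$, and $\beta_k=\bar\beta$ for $k<L-1$.*

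Since $\|v^N-T_\infty v^N\|\ge\bar\alpha\|Az^N-b\|$ by (6) below, (R) also bounds the fixed-point residual.

### 5.3 Exact exponents

**Theorem 5.3 (Worst-case terminal errors).** *For $0\le p<1/2$,*
$$\mathcal R_N(p)=N^{e_{\rm res}(p)+o(1)},\qquad\mathcal O_N(p)=N^{e_{\rm obj}(p)+o(1)},$$
*where*
$$e_{\rm res}(p)=-p+\tfrac12\max_{\ell\ge1}\min(U_\ell,V_\ell),\qquad e_{\rm obj}(p)=-p+\max_{\ell\ge1}\min(U_{\ell+1},V_\ell).$$

The maximizing index tends to infinity as $p\uparrow1/2$, so both functions have infinitely many linear pieces. The first ones are as follows.

| Range of $p$ | $e_{\rm res}(p)$ | $e_{\rm obj}(p)$ |
|---|---|---|
| $[0,1/4]$ | $1/4-11p/8$ | $1/2-3p/2$ |
| $[1/4,1/3]$ | $1/4-11p/8$ | $3/4-5p/2$ |
| $[1/3,3/8]$ | $3/8-7p/4$ | $1/2-7p/4$ |
| $[3/8,2/5]$ | $3/8-7p/4$ | $7/8-11p/4$ |
| $[2/5,3/7]$ | $1/4-23p/16$ | $7/8-11p/4$ |

Because $e_{\rm res}(p)>-p$, the worst-case terminal residual exceeds the root-mean-square bound of Theorem 5.1 by a power of $N$.

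**Corollary 5.4 (Critical envelopes).** *$\mathcal R_N(p)\to0$ for $p>2/11$, and $\mathcal R_N(p)\to\infty$ for $0\le p<2/11$. Likewise, $\mathcal O_N(p)\to0$ for $p>3/10$, and $\mathcal O_N(p)\to\infty$ for $0\le p<3/10$.*

**Corollary 5.5 (A single instance).** *If $0\le p<2/11$, there are a normalized CLP in $\ell^2$ and a $p$-admissible schedule, with $\alpha_k\equiv\bar\alpha$ and $\beta_k\to\bar\beta$, such that $\limsup_k\|Az^k-b\|=\infty$. If $0\le p<3/10$, the same holds with $c^\top(z^k-x^\star)$ in place of $\|Az^k-b\|$.*

## 6 Conclusion and Limitation

The envelope condition $p>1$ of RCDRS can be relaxed to $p>2/11$ for a uniformly vanishing residual, and to $p>3/10$ for a uniformly vanishing objective error. Neither constant can be lowered. The residual obstruction is specific to the last iterate: for $p<1/2$, the best iterate has residual $O(N^{-p})$.

We do not decide the two critical values themselves, or the exact $N^{o(1)}$ factors. The results are asymptotic and say nothing about depths such as $N=20$. The finite-dimensional hard instances depend on $N$ and have a single feasible point. The schedules are adversarial, so they limit what the safeguard can certify and do not predict the behavior of a trained controller.

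## References

- Atenas, F.; Bauschke, H. H.; Dao, M. N.; Tam, M. K. 2025. Relocated fixed-point iterations with applications to variable stepsize resolvent splitting. arXiv:2507.07428.
- Bravo, M.; Cominetti, R.; Pavez-Signé, M. 2019. Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces. *Math. Program.* 175.
- Chen, K.; Sun, D.; Yuan, Y.; Zhang, G.; Zhao, X. 2026. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610.
- Cortild, D.; Cartis, C.; Peypouquet, J. 2026. Stochastic Krasnoselskii–Mann iterations: convergence without uniformly bounded variance. arXiv:2604.22581.
- Davis, D.; Yin, W. 2016. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*.
- Han, D.; He, B. 2001. A new accuracy criterion for approximate proximal point algorithms. *J. Math. Anal. Appl.* 263.
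- Liang, J.; Fadili, J.; Peyré, G. 2016. Convergence rates with inexact non-expansive operators. *Math. Program.* 159.
- Liu, K.; Hu, J. 2026a. Residual-controlled Douglas–Rachford splitting for differentiable solver layers. arXiv:2608.14470.
- Liu, K.; Hu, J. 2026b. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305.
- Lorenz, D. A.; Tran-Dinh, Q. 2019. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive stepsizes and convergence. *Comput. Optim. Appl.* 74.
- Martin, A.; Belgioioso, G. 2026. Learning to accelerate Krasnosel'skii–Mann fixed-point iterations with guarantees. arXiv:2601.07665.
- O'Connor, D.; Vandenberghe, L. 2020. On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting. *Math. Program.* 179.
- Shamir, O.; Zhang, T. 2013. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*.
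- Tamizholi, R.; Chandak, S.; Singh, R. 2026. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846.

## A Proofs and Auxiliary Results

### A.1 One-step inequalities

Let $P$ be the projector onto $\ker A$, and $P^\perp=A^\top A$. Put $\bar s=s^\star/(1+\varepsilon_c)$ and $v^\star=x^\star-\bar\beta\bar s$. For $z=\operatorname{Proj}_{\mathcal K}v$ and $u=v-z$, define
$$G(v)=P^\perp(z-x^\star)+P(u+\bar\beta\bar s),\qquad\sigma(v)=\langle\bar s,z\rangle\ge0.\tag{6}$$
Since $P\bar c=P\bar s$, the step (1) reads
$$v^+=v-\alpha\big(G(v)+\eta P\bar s\big),\qquad\eta=\beta-\bar\beta.$$
Thus $v-T_\infty v=\bar\alpha G(v)$. Also $G(v^\star)=0$ and $\sigma(v^\star)=0$. We call a step *unforced* if $\eta=0$.

**Lemma A.1.** *Let $v^+$ be an admissible step from $v$, and let $\tilde v^+$ be the unforced step from $\tilde v$ with the same $\alpha$. There are constants $\kappa,C>0$ such that*
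$$\|v^+-v^\star\|^2+\kappa\big(\|G(v)\|^2+\sigma(v)\big)\le\|v-v^\star\|^2+C\eta^2,\tag{7}$$
$$\|v^+-\tilde v^+\|^2+\kappa\|G(v)-G(\tilde v)\|^2\le\|v-\tilde v\|^2+C|\eta|\big(\sigma(v)+\sigma(\tilde v)\big)+C\eta^2.\tag{8}$$
*Moreover, $\|G(\tilde v^+)\|\le\|G(\tilde v)\|$, and $G$ and $\sigma$ are $1$-Lipschitz.*

*Proof.* Let $\Delta$ denote the difference of a quantity at $v$ and at $\tilde v$. From $\Delta G=P^\perp\Delta z+P\Delta u$ we get
$$\langle\Delta G,\Delta v\rangle=\|\Delta G\|^2+\langle\Delta z,\Delta u\rangle,\qquad\langle P\bar s,\Delta v\rangle=\Delta\sigma+\langle(2P-I)\bar s,\Delta G\rangle .$$
Here $\langle\Delta z,\Delta u\rangle=-\langle z,\tilde u\rangle-\langle\tilde z,u\rangle$, and both terms on the right are nonnegative. Expanding the square gives
$$\|\Delta v^+\|^2\le\|\Delta v\|^2-\alpha(2-\alpha)\|\Delta G\|^2-2\alpha\big(\langle\Delta z,\Delta u\rangle+\eta\Delta\sigma\big)+C|\eta|\|\Delta G\|+C\eta^2 .$$
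Young's inequality now gives (8). If $\tilde v=v^\star$, then $-\langle z,\tilde u\rangle=\bar\beta\sigma(v)$, so the bracket is at least $\beta\sigma(v)$. As $\beta$ is bounded away from zero, (7) follows.

The first identity shows that $G$ is firmly nonexpansive. Applying it to $\tilde v^+$ and $\tilde v$ gives
$$\|G(\tilde v^+)\|^2\le\|G(\tilde v)\|^2-(2/\alpha-1)\|G(\tilde v^+)-G(\tilde v)\|^2.$$
Finally, $\sigma$ is $1$-Lipschitz because $\|\bar s\|\le1$. ∎

### A.2 Proof of the upper bounds

We use the envelope only through $|\eta_k|\lesssim(1+k)^{-p}$ and the compact ranges of $\alpha_k$ and $\beta_k$. Since $\sum_{k<N}\eta_k^2\lesssim R^2$, inequality (7) gives
$$\max_{k\le N}\|v^k-v^\star\|\lesssim R,\qquad\sum_{k<N}\|G(v^k)\|^2\lesssim R^2=N\delta^2.\tag{9}$$
This is the first claim of Theorem 5.1.

Let $n=\lfloor\log_2N\rfloor-1$ and $t_j=N+1-2^j$ for $0\le j\le n$. The window $I_j=[t_{j+1},t_j)$ has $2^j$ steps, and $|\eta_k|\lesssim\delta$ on it. Let $v_j^k$ be the rollout with the same $\alpha_k$, but with $\eta_k$ replaced by $0$ for $k\ge t_j$. Then $v_0^k=v^k$ for $k\le N$, and (9) holds for every $v_j$. For $0\le j<n$ and $1\le m\le n$, define
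$$d_j=\max_{k\le N}\|v_j^k-v_{j+1}^k\|,\qquad r_m=\|G(v_m^{t_{m-1}})\|,\qquad D_j=\max_{i\le j+1}\ \max_{t_{j+1}\le k,k'\le N}\|v_i^k-v_i^{k'}\| .$$
Also put $r_0=\|G(v^N)\|$.

**Lemma A.2.** *The following hold.*

1. *$d_j\lesssim\delta2^j$ and $D_j\lesssim R$.*
2. *$r_m\lesssim\delta+\sum_{j=m}^{n-1}2^{-j/2}d_j$ for $0\le m\le n$.*
3. *$\sum_{k\in I_j}\sigma(v_i^k)\lesssim RD_j+\delta^22^j$ for $i\le j+1$, and $d_j^2\lesssim\delta RD_j+\delta^22^j$.*
4. *$D_j\lesssim2^jr_m+\sum_{i<m}d_i$ for $j+2\le m\le n$.*

*Proof.* (1) The inputs of $v_j$ and $v_{j+1}$ differ only on $I_j$, and unforced steps are nonexpansive. The bound on $D_j$ is (9).

(2) The rollout $v_n$ is unforced on $I_{n-1}$, which has $\asymp N$ steps. Monotonicity of the residual and (9) give $r_n\lesssim\delta$.

For $1\le j<n$, both $v_j$ and $v_{j+1}$ are unforced on $I_{j-1}$. Summing (8) there, we find $k\in I_{j-1}$ with $\|G(v_j^k)-G(v_{j+1}^k)\|\lesssim2^{-j/2}d_j$. By monotonicity, $r_j\le\|G(v_j^k)\|$ and $\|G(v_{j+1}^k)\|\le r_{j+1}$. Hence $r_j\le r_{j+1}+C2^{-j/2}d_j$. Also $r_0\le r_1+d_0$.

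(3) Sum (7) over $I_j$. The squared distances to $v^\star$ at the two ends differ by $O(RD_j)$, which gives the first bound. Then sum (8) over initial segments of $I_j$ for the pair $v_j,v_{j+1}$. Their distance does not increase after $t_j$.

(4) For $k\ge t_{j+1}\ge t_{m-1}$, the rollout $v_m$ moves by at most $2r_m$ per step. Each $v_i$ with $i\le j+1$ stays within $\sum_{i'<m}d_{i'}$ of $v_m$. ∎

*Proof of Theorem 5.1.* We show by induction on $\ell$ that, for all $j<n$,
$$d_j\lessapprox\delta\big(\sqrt{a_\ell2^j}+b_{\ell+1}\big).\tag{10}$$
For $\ell=0$, this follows from parts 1 and 3 of Lemma A.2, since $\delta R^2=\delta^2b_1^2$.

Assume (10). Let $m_0$ be the least $m\in[1,n]$ with $a_\ell2^m\ge b_{\ell+1}^2$, or $m_0=n$ if there is none. By part 2, $r_m\lessapprox\delta\sqrt{a_\ell}$ for $m\ge m_0$.

For $j\le n-2$, apply part 4 with $m=\max(m_0,j+2)$. Every $i<m$ satisfies $i\le j+1$ or $a_\ell2^i<b_{\ell+1}^2$. Therefore
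$$D_j\lessapprox\delta\big(2^j\sqrt{a_\ell}+b_{\ell+1}\big).\tag{11}$$
This also holds for $j=n-1$, because $D_j\lesssim R=\delta\sqrt N$. Part 3 now gives
$$d_j^2\lessapprox\delta^2\big(R\sqrt{a_\ell}\,2^j+Rb_{\ell+1}\big).$$
By (2), this is (10) for $\ell+1$.

Combining (10) with $d_j\lesssim\delta2^j$ yields
$$2^{-j/2}d_j\lessapprox\delta\big(\sqrt{a_\ell}+\min(2^{j/2},2^{-j/2}b_{\ell+1})\big)\le\delta\big(\sqrt{a_\ell}+\sqrt{b_{\ell+1}}\big).$$
Part 2 with $m=0$ proves the residual bound.

For the objective, choose $j$ with $2^j\asymp R$. Since $\sigma$ is $1$-Lipschitz, part 3 and (11) give
$$\sigma(v^N)\le D_j+2^{-j}\sum_{k\in I_j}\sigma(v^k)\lesssim D_j+\delta^2\lessapprox\delta(a_{\ell+1}+b_{\ell+1}).$$
Finally,
$$c^\top(z^N-x^\star)=(1+\varepsilon_c)\sigma(v^N)+\langle c-s^\star,P^\perp(z^N-x^\star)\rangle.$$
The last term has modulus at most $2\|G(v^N)\|$, and the residual bound is no larger than the claimed objective bound. ∎

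### A.3 Realization and loading

*Proof of Lemma 4.1.* Put $B=W^{1/2}$, $E=(I-W)^{1/2}$ and $A=[B\ \ E]$, so that $AA^\top=I$. Define
$$w=(h,-E^{-1}Bh)\in\ker A,\qquad s=w-A^\top B^{-1}h'.$$
The first block of $s$ is $h''$, so $s\in\mathcal K^*$. Also $Ps=w\ne0$ and $\|s\|\lesssim1$. Take $c=s^\star=s/\|s\|$ and $x^\star=0$, and let $\gamma=(1+\varepsilon_c)\|s\|$.

Since $b=0$ and $\mathcal K$ is a cone, the scaled state $v=\gamma v^k$ obeys
$$v^+=(1-\alpha)v+\alpha\big(z-A^\top A(2z-v)-\beta_kw\big),\qquad z=\operatorname{Proj}_{\mathcal K}v .$$
We claim that
$$\gamma v^k=(\xi^k,0)-A^\top Bq^k-\hat\beta_kw.\tag{12}$$
This holds at $k=0$. If it holds at $k$, the first block of $v$ is $\xi^k+F^k$. Hence $z=(x^k,0)$ and $A(2z-v)=B(2x^k-\xi^k+q^k)$. Substitution gives (12) at $k+1$.

Thus $\gamma z^k=(x^k,0)$, which gives both inequalities. If $\beta_k\equiv\bar\beta$, then $\gamma v^k$ is bounded by (7), and $0\le\hat\beta_k\le2\bar\beta$. The second block of (12) then bounds $Bq^k$, and the first block bounds $\xi^k$. ∎

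*Proof of Lemma 4.2.* Note that $\epsilon\sqrt L\asymp R/\Lambda^3$, so $\sqrt{\Lambda/L}=o(\epsilon)$.

First run the loader with $\beta_k\equiv\bar\beta$. Lemma 4.1 with $h''=0$ gives $\|\xi^k\|\lesssim1$ and $|q_{\mathsf r}^k|\lesssim\sqrt{L/\Lambda}$. By (4) and $\|x^k\|\le\sqrt2\,x^k_{\mathsf r}$, we have $\sum_k\|x^k\|\lesssim\sqrt L$. As $|1-\alpha|<1$, also $\sum_k\|\xi^k\|\lesssim\sqrt L$. Hence some $k_1\in[L,2L)$ satisfies $\|x^{k_1}\|+\|\xi^{k_1}\|=o(\epsilon)$.

The vector $\xi+F-x$ lies in the polar cone, and $|F_{\mathsf r}|\lesssim\sqrt{\Lambda/L}$. So $F_{\mathsf y}^{k_1}=o(\epsilon)$, and therefore $q_{\mathsf y}^{k_1}/4+\bar\beta=o(\epsilon)$.

We now change the drive from time $k_1$ on. Let $k_2=k_1+L$. For $k_1\le k<k_2$, prescribe
$$x_{\mathsf r}^k=\xi_{\mathsf r}^k+(\epsilon-\xi_{\mathsf r}^k)/\alpha,\qquad x_{\mathsf y}^k=(-1)^kx_{\mathsf r}^k .$$
Then $x_{\mathsf r}^{k_1}=\epsilon/\alpha+o(\epsilon)$, and $x_{\mathsf r}^k=\xi_{\mathsf r}^k=\epsilon$ afterwards. The partial sums of $x_{\mathsf y}^k$ are $O(\epsilon)$. So $\xi_{\mathsf y}^k=O(\epsilon)$, and (4) gives $q_{\mathsf y}^k/4+\bar\beta=O(\epsilon)$. Also $Q=\alpha\epsilon L+O(\sqrt L)\asymp\epsilon L$.

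The number $n_k=x_{\mathsf r}^k-\xi_{\mathsf r}^k+(\Lambda/L)q_{\mathsf r}^k$ is nonnegative and $O(\Lambda\epsilon)$. Choose
$$\hat\beta_k=\xi_{\mathsf y}^k-q_{\mathsf y}^k/4-x_{\mathsf y}^k-(-1)^kn_k=\bar\beta+O(\Lambda\epsilon).$$
Then $\xi^k+F^k-x^k=n_k(-1,(-1)^k)$. This vector lies in the polar cone and is orthogonal to $x^k$. So the prescribed $x^k$ is the projection in (3), and part 1 is proved.

For part 2, $\tau_0=0$. For $1\le k<k_1$, we have $q_{\mathsf r}^k=o(Q)$ and $\hat\beta_k\ge\bar\beta(1-|1-\alpha|)$, so $\tau_k<0$. For $k_1\le k<k_2$, (4) gives $q_{\mathsf r}^k\le Q+O(\epsilon)$, so $\tau_k\le C/L+C\Lambda\epsilon\lesssim\Lambda\epsilon$. ∎

### A.4 Scales and phase alignment

**Lemma A.3.** *For $0\le i\le\ell$, we have $b_iM_{i+1}\lesssim RM_i$. In particular, $M_{i+1}/M_i$ is at most a negative power of $N$. Moreover, $M_1\asymp\sqrt N$ and $b_\ell^2/M_\ell\asymp\min(a_\ell,b_\ell)$.*

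*Proof.* By (2), $b_i\le N^{2^{-i}}$ exactly when $a_i\le b_i$. This holds for $i=1$. It also holds for $i<\ell$, because $a_i\le a_{\ell-1}\le b_\ell\le b_i$. Hence $M_i\asymp N^{2^{-i}}$ for these $i$, and $M_\ell\asymp\max(N^{2^{-\ell}},b_\ell)$. This gives the last sentence.

It remains to check each quantity that can determine $M_{i+1}$. First, $b_i\sqrt{M_i}\lesssim\sqrt{a_i}\,M_i\le RM_i$. Second, for $i<\ell$ we have $a_i\le b_{i+1}$, so
$$b_ib_{i+1}\le b_ib_{i+1}^2/a_i=RN^{2^{-i}}\lesssim RM_i.$$
Third, $b_\ell R\le RM_\ell$. The ratio bound follows from $b_i/R=N^{p2^{-i}}$. ∎

We record three consequences, using also $\epsilon b_i\le R/\Lambda^2$:
$$f_iH_i\lesssim R\Lambda^{-9},\qquad X_i\le R\Lambda^{-12},\qquad g_i\Lambda\epsilon=o(\Psi_i).\tag{13}$$
The last one holds because $\Psi_i\asymp\epsilon b_{i-1}\Lambda^{-13}/M_i$, while $b_{i-1}/R$ is a positive power of $N$.

For each $i$ such that gate $i+1$ exists, define
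$$Y_i(t)=\frac1{M_i}\sum_{H_i<t'\le H_i+2M_i,\ t'>t}S_i(t')S_i(t'-t).$$

**Lemma A.4.** *$Y_i(t)=\Phi_i(t)$ for $0\le t\le H_i$, and $Y_i(t)\le J_i-1/4$ for $t>H_i$.*

*Proof.* Drop the index $i$. The frequencies are distinct multiples of $2\pi/M$ in $(0,\pi)$. By orthogonality, any $M$ consecutive terms contribute $\Phi(t)/2$ to $Y$. This proves the first claim.

By Cauchy–Schwarz, any block of at most $M$ consecutive terms contributes at most $J/2$. This settles the case $t\ge H+M$.

For $H<t<H+M$, the sum consists of one full period and a block of $H+M-t$ terms. If $t>M-H$, that block contributes at most $2HJ^2/M=o(1)$, so $Y\le J/2+o(1)$.

If $H<t\le M-H$, let $\varrho=\min(t,M-t)/M\in[H/M,1/2]$. Some power of two $m\in[1,M/H]$ has $m\varrho\in[1/4,1/2]$. The two terms of $\Phi(t)$ indexed by $0$ and $m$ then sum to at most $2|\cos\pi m\varrho|\le\sqrt2$. Hence $\Phi(t)\le J-1/2$ and $Y\le J-1/4$. ∎

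### A.5 Proof of the lower bounds

*Proof of Theorem 5.2.*

**Step 1: the instance and the schedule are admissible.** Let $W_0$ be the diagonal part of $W$. We have $Q\sqrt{\Lambda/L}\asymp R\Lambda^{-5/2}$ and $g_i/\mu_i=R\Lambda^{-4}$. With (13), these show that every off-diagonal entry of $W_0^{-1/2}WW_0^{-1/2}$ is $O(1/\Lambda)$. The dimension is $O(\log N)$, so
$$W_0/2\preceq W\preceq2W_0\preceq I/2.$$

Let $h'$ be the part of $h$ on the loader and bank $0$, and let $h''=h-h'$. Then $h''\in\mathcal C^*$. Since $M_i\ge b_i$ for $1\le i\le\ell$ and $M_i\ge R$ for every gate, each entry of $h''$ is $\tilde O(1/\Lambda)$. Since $f_0H_0\asymp\Lambda^{-9}$, we have $\|W^{-1/2}h'\|\lesssim1$. So Lemma 4.1 applies, and the resulting cone is polyhedral.

Lemma 4.2 and (5) give $\beta_k=\bar\beta$ for $k<L-1$, and $|\beta_k-\bar\beta|\lesssim\Lambda\epsilon=\delta/\Lambda$ for all $k<N$. As $\delta_k\gtrsim\delta$ for $k<N$, the schedule is $p$-admissible.

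**Step 2: a candidate trajectory.** Run (3) with the projection replaced by the following rules.

- The loader uses its own projection for $k<k_2$, and has $x=0$ afterwards.
- Gate $i$ has $x_i=0$ for $t>H_{i-1}$, and $x_i=(\xi_i+F_i)_+$ afterwards.
- Bank $i\ge1$ has $x=0$ for $t>3M_i$, and is *free* afterwards, meaning $x=\xi+F$. Bank $0$ is always free.

Steps 3 and 4 estimate this trajectory. Step 5 shows that the rules agree with the true projection.

Until time $k_2$, all coordinates coupled to the loader are zero, so Lemma 4.2 applies to it. Afterwards, (4) gives $q_{\mathsf r}^k=Q+(1-\alpha)^{k-k_2}\epsilon$. By (5),
$$\tau_k=\bar\beta q_{\mathsf r}^k/Q-\hat\beta_k=\sum_i\psi_i(k)\qquad(k\ge k_2).$$
All pumps start after $k_2$, and pump $i$ is supported in $H_i<t\le3M_i$.

Put $\zeta_{i\omega}=\xi_{i\omega}+\nu_\omega q_{i\omega}$. The forces are $F_{i\omega}=-\theta_\omega^2q_{i\omega}+\phi_{i\omega}$, where
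$$\phi_{i\omega}=f_i\tau_k+\Lambda^{-1}\mu_{i+1}(\operatorname{Im}\nu_\omega)\,q_{i+1},$$
and
$$F_i=-\mu_i^2q_i+g_i\tau_k+\frac{\mu_i}\Lambda\sum_{\omega\in\Omega_{i-1}}\operatorname{Im}\zeta_{i-1,\omega}-\Gamma_i\frac{\hat\beta_k}{\bar\beta}.\tag{14}$$
In $\phi_{0\omega}$, replace $\tau_k$ by $-\hat\beta_k$. Terms that involve a missing gate are omitted, here and below.

**Step 3: the banks.** We have $\nu^2+2\theta^2\nu+\theta^2=0$, $|1+2\nu|=1$ and $|1+\alpha\nu|^2=1-\alpha(2-\alpha)\theta^2$. So a free coordinate satisfies
$$\zeta^{k+1}=(1+\alpha\nu)\zeta^k+\alpha(1+2\nu)\phi^k,\qquad x^k=\operatorname{Re}\zeta^k+\phi^k.\tag{15}$$
Since $H_i^2\ge\Lambda^2M_i$, for $1\le m\le3M_i$ we have
$$(1+2\nu_\omega)(1+\alpha\nu_\omega)^{m-1}=e^{\mathrm im\omega}+O(1/\Lambda).$$
Let $Z_i=\max_{k\le N}|q_i^k|$. We claim that, for all $k\le N$,
$$\zeta_{i\omega}^k=\alpha f_i\sum_{m<k}e^{\mathrm i(k-m)\omega}\psi_i(m)+\tilde O\big((X_i+\mu_{i+1}Z_{i+1})/\Lambda\big).\tag{16}$$
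The contributions to (15) are as follows.

- Pump $i$ gives the main term, with error $\tilde O(X_i/\Lambda)$. The main term is itself $\tilde O(X_i)$.
- Earlier pumps end before bank $i$ becomes free. Later pumps contribute $\tilde O(f_i\epsilon M_{i+1})=\tilde O(X_i/\Lambda)$.
- Gate $i+1$ acts for at most $H_i$ steps, with force $O(\mu_{i+1}Z_{i+1}/(\Lambda H_i))$.
- Bank $0$ also feels the constant force $-f_0\bar\beta$. By a geometric sum, this contributes $O(f_0H_0)$. The remaining part of $\hat\beta_k$ has absolute sum $O(1+\Lambda\epsilon L)$. Together they contribute $O(f_0(H_0+\Lambda\epsilon L))=O(X_0/\Lambda)$.

This proves (16). When gate $i+1$ exists, the imaginary parts of the main terms sum over $\omega$ to $\alpha X_iY_i(t)$.

**Step 4: the gates.** For $t\le H_{i-1}$, equations (13), (14) and (16) give $|F_i|\lessapprox\Psi_i+\mu_i^2Z_i$. The gate rule gives $|\xi_i^{k+1}|\le|\xi_i^k|+\alpha|F_i^k|$ and $|x_i^k|\le|\xi_i^k|+|F_i^k|$. Therefore
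$$Z_i\lessapprox H_{i-1}^2(\Psi_i+\mu_i^2Z_i)=H_{i-1}^2\Psi_i+Z_i/\Lambda^2 .$$
Absorbing the last term, we obtain
$$\mu_iZ_i\lessapprox X_{i-1}/\Lambda^3,\qquad\mu_i^2Z_i=o(\Psi_i).\tag{17}$$
So the error in (16) is $\tilde O(X_i/\Lambda)$. For $i\ge1$, (15) then gives
$$|x_{i\omega}|\lessapprox X_i,\qquad|q_{i\omega}|\lessapprox H_iX_i.\tag{18}$$
For all $k\le N$, (14) becomes
$$F_i=\Psi_i\big(Y_{i-1}(t)+o(1)\big)+g_i\tau_k-\Gamma_i\hat\beta_k/\bar\beta .\tag{19}$$
For $k\ge k_2$, we have $g_i|\tau_k|=o(\Psi_i)$ and $\hat\beta_k=\bar\beta+\tilde O(\epsilon)$, so
$$F_i=\Psi_i\big(Y_{i-1}(t)-J_{i-1}+\tfrac18+o(1)\big).\tag{20}$$

If $t\le5M_i=5H_{i-1}/\Lambda$, Lemma A.4 gives $Y_{i-1}(t)=J_{i-1}-o(1)$. Hence $F_i\ge\Psi_i/9$ in this window.

After the first step of the window, $\xi_i\ge0$. Indeed, this always holds if $\alpha\le1$. If $\alpha>1$, it follows from $\xi_i^+\ge(1-\alpha)\xi_i+\alpha(\xi_i)_+\ge0$. From then on, $\xi_i$ grows by $\alpha F_i$ per step, and $x_i\ge\xi_i$. Consequently,
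$$g_ix_i\gtrsim g_iM_i\Psi_i\asymp\Lambda^{-19}\epsilon Rb_{i-1}/M_i\qquad(t\le3M_i).\tag{21}$$

**Step 5: the rules are the true projections.** The cone is a product, so we check each factor. Bank $0$ needs no check. First consider gate $i$ together with bank $i$.

*Case $t>H_{i-1}$.* The point to be projected is $(F_i,f_i\tau_k\mathbf 1)$. It lies in the polar cone if $F_i+g_i|\tau_k|\le0$.

- At $k=0$ the point is zero.
- For $1\le k<k_2$, we have $Y_{i-1}=0$, $\hat\beta_k\gtrsim1$ and $g_i(\tau_k+|\tau_k|)=o(\Psi_i)$, by Lemma 4.2 and (13). So (19) gives the inequality.
- For $k\ge k_2$, it follows from (20) and Lemma A.4.

The projection is therefore zero. The same argument covers gate $\ell+1$ in (O), whose rule for $t\le H_\ell$ is exactly the projection onto $\mathbb R_+$.

*Case $3M_i<t\le H_{i-1}$.* No pump is active, and $q_{i+1}=0$. The point is $(\xi_i+F_i,0)$, and its projection is $((\xi_i+F_i)_+,0)$.

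*Case $t\le3M_i$.* By (18) and (2),
$$f_i\Big|\sum_\omega x_{i\omega}\Big|\lessapprox f_iX_i=\Lambda^{-20}\epsilon b_i^2/M_i=\Lambda^{-20}\epsilon Rb_{i-1}/M_i .$$
By (21), this is $o(g_ix_i)$. The unprojected point therefore already lies in the cone.

It remains to check the loader for $k\ge k_2$. By (13), (17) and (18), the force exerted on $\mathsf r$ by the gates and banks is
$$\frac{\bar\beta}Q\Big(\sum_ig_iq_i+\sum_{i\ge1}f_i\sum_\omega q_{i\omega}\Big)=\tilde O\big(R^2\Lambda^{-12}/Q\big)=\tilde O(\epsilon\Lambda^{-6}).$$
Its own restoring force has size $(\Lambda/L)q_{\mathsf r}\asymp\Lambda\epsilon$. Hence $-(\xi_{\mathsf r}+F_{\mathsf r})\gtrsim\Lambda\epsilon$. On the other hand, Lemma 4.2, (4) and (5) give $|\xi_{\mathsf y}+F_{\mathsf y}|\lessapprox\epsilon$. So the point lies in the polar cone, and its projection is zero.

By induction on $k$, the candidate is the trajectory of (3).

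**Step 6: the terminal errors.** In (R), orthogonality shows that the main term of (16) at $k=N$ and $i=\ell$ equals $\alpha X_\ell$. By (15), $x_{\ell\omega}^N=\alpha X_\ell(1+o(1))$. Lemma 4.1, $W\succeq W_0/2$ and Lemma A.3 give
$$\|Az^N\|\gtrsim X_\ell/H_\ell\asymp\Lambda^{-13}\delta\,b_\ell/\sqrt{M_\ell}\asymp\Lambda^{-13}\delta\min(a_\ell,b_\ell)^{1/2}.$$

In (O), every factor of the cone contributes a nonnegative amount to $\langle h'',x^N\rangle$. By (21),
$$c^\top z^N\gtrsim g_{\ell+1}x^N_{\ell+1}\gtrsim\Lambda^{-21}\delta\,Rb_\ell/M_{\ell+1}\asymp\Lambda^{-21}\delta\min\big(b_\ell,\ a_{\ell+1},\ R\sqrt{b_\ell}\big).$$
The third entry is redundant. It is at least $a_{\ell+1}$ if $b_\ell\ge a_\ell$, and otherwise it is at least $b_\ell$, because $b_\ell<a_\ell\le R^2$. ∎

### A.6 Proof of the exact exponents

*Proof of Theorem 5.3.* The sequence $U_\ell$ increases to $1-2p$, while $V_\ell$ is nonincreasing with the smaller limit $1/2-p$. So both maxima are attained.

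For the residual upper bound, let $\ell$ be the largest index with $U_\ell\le V_\ell$. It is at least $1$. Then
$$U_\ell=\min(U_\ell,V_\ell),\qquad V_{\ell+1}=\min(U_{\ell+1},V_{\ell+1}),$$
so Theorem 5.1 gives an exponent at most $e_{\rm res}(p)$.

For the objective upper bound, let $\ell\ge0$ be the largest index with $U_{\ell+1}\le V_\ell$. Then
$$U_{\ell+1}=\min(U_{\ell+1},V_\ell),\qquad V_{\ell+1}=\min(U_{\ell+2},V_{\ell+1}).$$
If $\ell=0$, then $U_1\le V_1$, so only the second quantity matters. Theorem 5.1 gives an exponent at most $e_{\rm obj}(p)$.

For the lower bounds with $p>0$, let $\ell$ be the least maximizer in the relevant formula. Then $U_{\ell-1}\le V_\ell$. This is clear for $\ell=1$. If it failed for some $\ell\ge2$, the term indexed by $\ell-1$ would be at least $V_\ell$, and so at least the term indexed by $\ell$. Thus Theorem 5.2 applies, and $\Lambda=N^{o(1)}$ gives the claim.

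For $p=0$, the schedules constructed for any $p'\in(0,1/2)$ are $0$-admissible. Let $p'\downarrow0$; the first row of the table shows that both exponents are continuous there. ∎

*Proof of Corollary 5.4.* Both exponents are strictly decreasing in $p$. By the table, they vanish at $2/11$ and $3/10$ respectively. If $p\ge1/2$, then $|\eta_k|\lesssim(1+k)^{-2/5}$, so the upper bounds for $p=2/5$ apply. ∎

*Proof of Corollary 5.5.* Choose $p'>p$ below the relevant threshold, and let $e>0$ be its exponent. Take the hard instances $(A_m,c_m,\mathcal K_m)$ for $p'$ at depths $N_1<N_2<\cdots$, and put $N_0=0$. Their direct sum, with cost $c=(2^{-m/2}c_m)_{m\ge1}$ and $b=0$, is a normalized CLP in $\ell^2$.

Let the depths grow so fast that the $m$-th schedule equals $\bar\beta$ before time $N_{m-1}$. Use that schedule on $[N_{m-1},N_m)$. The combined schedule is $p$-admissible and converges to $\bar\beta$.

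By homogeneity, the $m$-th block of the state, multiplied by $2^{m/2}$, is a rollout of the $m$-th instance. Its schedule differs from the hard one only before time $N_{m-1}$. By nonexpansiveness, the two states at time $N_m$ differ by $O(N_{m-1})$.

The infeasibility of the sum is at least that of any block. The same holds for the objective, since $c_m\in\mathcal K_m^*$ makes every block's contribution nonnegative. So the error at time $N_m$ is at least
$$2^{-m}\big(N_m^{e/2}-CN_{m-1}\big),$$
which tends to infinity if the depths grow fast enough. ∎
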